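# Arbitrarily Small Inflow Fluctuations Can Destabilize Proportional Allocation in Dynamical Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under proportional allocation, each node of a dynamical flow network splits its service among its incoming links in proportion to their masses. For constant inflows, the state stays bounded whenever every node has load below one. For time-varying inflows, the guarantee given by Strong integral Input-to-State Stability (Strong iISS) requires the *sum* of the loads to be below one. We prove that this threshold is tight, even for inflows that are almost constant. Take any strongly connected graph, any positive node loads below one whose sum exceeds one, and any $\varepsilon>0$. By choosing parallel links, capacities and routes, depending on $\varepsilon$, we obtain a network with these nominal loads whose state diverges linearly from zero, although every inflow stays between $1-\varepsilon$ and $1$ times its nominal value. For perfectly mixed commodities on fixed paths in ring roads with $n\ge2$ identical lanes, the worst-case critical link load is exactly $1/n$. Finally, we give a decentralized controller, with one memory state per node, that keeps the state bounded for every inflow dominated, up to bounded bursts, by a constant inflow with node loads below one.

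**Index Terms:** dynamical flow networks, input-to-state stability, proportional allocation, multi-commodity flows, queuing networks

## I. Introduction

Many models of transportation and queuing networks divide a shared service in proportion to demand. The rule appears as Generalized Proportional Allocation (GPA) in traffic signal control [3], as head-of-the-line proportional processor sharing in queuing theory [4], and as perfect mixing in multi-commodity flow models [1]. It needs no knowledge of the routing or the inflows. For constant inflow rates, it nevertheless stabilizes the network whenever each node has load below one [3], [4].

Less is known when the inflows vary, because the dynamics is not monotone. Nilsson and Coogan [1] showed that dynamical flow networks have the Strong iISS property of [2]. For proportional allocation, their theorem gives a bounded state as long as the loads of all nodes *sum* to less than one. With $n$ equally loaded nodes, this is $n$ times more restrictive than the condition for constant inflows. They ask whether tighter bounds can be found, for instance by dividing the network into sub-networks or by averaging the inflows over time. Sharper results are available for a different multi-commodity model, in which the commodities do not interact in free flow [5].

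This paper shows that the factor $n$ is a property of the dynamics. On every strongly connected graph, once the loads sum to more than one, there are networks that diverge under an arbitrarily small relative *reduction* of a stable constant inflow (Theorem 1). Along the diverging trajectory, the $n$ nodes together do hardly more work than one node. Instability also occurs on ring roads with identical links, where we determine the exact critical load (Theorem 2). The construction relies on the sojourn time at a node falling quickly, which compresses the traffic into a platoon. Limiting how fast it may fall restores the node-by-node condition, for inflows dominated in a time-averaged sense (Theorem 3).

Instability below capacity is well known for other service rules. Early examples are [6], [7], and the idea that several stations can behave as one virtual station is developed in [8]. First-in first-out (FIFO) service can be unstable at arbitrarily low load, with stochastic arrivals [9] and in the adversarial model of [10], see [11]. Last-in first-out service can be unstable with renewal arrivals, a setting in which processor sharing remains stable for a dense class of service times [12].

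Two results are closest to ours. Andrews [13] destabilizes FIFO at arbitrarily low load with a fixed set of rate-constrained sessions. Lorion and Weinard [14] show that service in uniformly random order, a packet analogue of perfect mixing, is unstable in the adversarial model. In both, the adversary may switch flows on and off. Here the routes are fixed, no inflow deviates from a constant by more than a prescribed fraction, and the threshold is exact.

The paper is organized as follows. Section II presents the model and the stability conditions that serve as a baseline. Section III proves that the Strong iISS condition is tight. Section IV treats multi-commodity flows, and Section V introduces the rate-limited controller. Section VI lists open questions.

### A. Notation

We write $\mathbb R_+$ for the non-negative reals, $\|\cdot\|$ for the $\ell_1$ norm and $\mathbf 1$ for the all-one vector. Inequalities and absolute values of vectors are taken entry by entry. Smooth means infinitely differentiable. A dot denotes the derivative with respect to the time $t$.

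## II. Model

The network is a directed multigraph $(\mathcal V,\mathcal E)$ without self loops. Let $\mathcal E_v$ be the set of links that enter node $v$. Link $i$ has capacity $c_i>0$, mass $x_i\ge0$, and a measurable, locally bounded exogenous inflow $\lambda_i(t)\ge0$. A fraction $R_{ij}$ of its outflow continues to the adjacent link $j$, and the rest leaves the network. As in [1],

$$\dot x=\lambda(t)-(I-R^T)f(x).\tag{1}$$

**Assumption 1.** The routing matrix $R$ is substochastic and has spectral radius below one. In particular, $(I-R)^{-1}\ge0$.

Let $N_v=\sum_{i\in\mathcal E_v}x_i$. Node $v$ works a fraction $g(N_v)$ of the time and splits that time in proportion to the masses:

$$f_i(x)=\frac{c_ix_i}{\mu(N_v)},\quad i\in\mathcal E_v,\qquad \mu(N)=\frac{N}{g(N)}.\tag{2}$$

**Assumption 2.** All nodes use the same smooth function $g:\mathbb R_+\to[0,1)$. It satisfies $g(0)=0$, $g'>0$, $g''<0$ and $\lim_{N\to\infty}g(N)=1$.

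Both assumptions hold throughout. The choice $g(N)=N/(\kappa+N)$ is GPA with one link per phase. The choice $g(N)=1-e^{-N}$ is the one in the multi-commodity example of [1].

With $\mu(0)=1/g'(0)$, the function $1/\mu$ is smooth, bounded and Lipschitz on $\mathbb R_+$, so (1)–(2) has unique solutions. Moreover, $\mu'\ge g-Ng'$, and the right-hand side is positive and increasing for $N>0$.

The *load* of node $v$ is

$$\rho_v(\lambda)=\sum_{i\in\mathcal E_v}\frac{a_i}{c_i},\qquad a=(I-R^T)^{-1}\lambda .$$

The total remaining work $V(x)=\sum_i[(I-R^T)^{-1}x]_i/c_i$ is bounded above and below by positive multiples of $\|x\|$, and

$$\dot V=\sum_v\rho_v(\lambda(t))-\sum_vg(N_v).\tag{3}$$

This identity underlies [1, Theorem 2]. For the flow functions (2), that theorem gives input-to-state stability, and hence bounded solutions, when

$$\operatorname*{ess\,sup}_{t\ge0}\ \sum_v\rho_v(\lambda(t))<1.\tag{4}$$

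We will compare (4) with what happens near a constant inflow $\bar\lambda$, that is, when

$$(1-\varepsilon)\bar\lambda\le\lambda(t)\le\bar\lambda\qquad\text{for all }t\ge0.\tag{5}$$

A network has *fixed routes* if its links are partitioned into sequences, each link passing all of its outflow to the next one, and the last link to the outside. A *nominal inflow* for such a network is a constant vector that is positive on the first link of each route and zero elsewhere.

The next proposition is the entropy argument of [3], [4]. We include it to show that the networks constructed below are stable at their nominal inflow.

**Proposition 1.** *Consider a network with fixed routes and a nominal inflow $\bar\lambda$ with $\rho_v(\bar\lambda)<1$ for all $v$. There is an $\varepsilon>0$, depending on the network and on $\bar\lambda$, such that all solutions are bounded under (5).*

*Proof:* Write $\rho_v=\rho_v(\bar\lambda)$ and $\bar a=(I-R^T)^{-1}\bar\lambda$, and disregard nodes without incoming links. By the log-sum inequality,

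$$\mathcal H(x):=\sum_v\Big(\sum_{i\in\mathcal E_v}x_i\log\frac{c_ix_i}{\bar a_iN_v}+\int_0^{N_v}\log g\Big)\ge\sum_v\int_0^{N_v}\log\frac g{\rho_v}.$$

So the continuous function $\mathcal H$ is radially unbounded. For $t>0$ all masses are positive, and $\partial\mathcal H/\partial x_i=\log\phi_i$ with $\phi_i=f_i/\bar a_i$.

On a route with links $1,\dots,K$, put $\phi_0=\lambda_1/\bar\lambda_1$ and $\phi_{K+1}=1$. The contribution of this route to $\dot{\mathcal H}$ is

$$\bar\lambda_1\sum_{k=1}^K(\phi_{k-1}-\phi_k)\log\phi_k=\bar\lambda_1\Big(\mathcal D(\phi_0,1)-\sum_{k=1}^{K+1}\mathcal D(\phi_{k-1},\phi_k)\Big),$$

where $\mathcal D(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. By (5), $\mathcal D(\phi_0,1)\le\varepsilon^2$.

If $\|x\|$ is large, then $g(N_v)\ge\sqrt{\rho_v}$ for some $v$, so $\phi_i\ge\rho_v^{-1/2}$ for some $i\in\mathcal E_v$. On the route of $i$, the last sum is then at least $(\rho_v^{-1/4}-1)^2/K$. For small $\varepsilon$, we get $\dot{\mathcal H}<0$ outside a bounded set. ∎

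## III. The Strong iISS Condition Is Tight

We first state the main result. To prove it, we prescribe the node masses as functions of time, which makes the dynamics linear. We show that the prescribed masses gather a constant stream of traffic into a platoon, first on a continuous route and then on a finite one. The platoon in turn reproduces the prescribed masses up to a small error, which almost constant cross traffic removes exactly.

### A. Main Result

A network is *over* a directed graph $\mathcal G_0$ if it has the same nodes and each of its links is a copy of an edge of $\mathcal G_0$.

**Theorem 1.** *Let $\mathcal G_0$ be a strongly connected directed graph without self loops on $n\ge2$ nodes, and let $g$ satisfy Assumption 2. Let $\rho\in(0,1)^{\mathcal V}$ satisfy $\sum_v\rho_v>1$, and let $0<\varepsilon<\min\{1,\sum_v\rho_v-1\}$.*

*Then there exist a network over $\mathcal G_0$ with fixed routes, a nominal inflow $\bar\lambda$ with $\rho_v(\bar\lambda)=\rho_v$ for all $v$, and a smooth inflow satisfying (5), such that the solution of (1)–(2) with $x(0)=0$ satisfies*

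$$\liminf_{t\to\infty}\frac{V(x(t))}t\ge\sum_v\rho_v-1-\varepsilon>0.\tag{6}$$

By (4), the hypothesis $\sum_v\rho_v>1$ cannot be replaced by a lower threshold. The rate in (6) is optimal too, since (3) gives $\limsup V/t\le\sum_v\rho_v-1$.

**Remark 1.** Measure inflows on the entry links by $\max_i\lambda_i/\bar\lambda_i$. Every positive constant inflow of size below $1/\max_v\rho_v$ gives bounded solutions, whereas (4) certifies a Strong iISS input threshold of only $1/\sum_v\rho_v$. Theorem 1, with all $\rho_v$ slightly above $1/n$, shows that the true threshold can be arbitrarily close to the second number.

### B. A Profile That Attracts Traffic

Fix the data of Theorem 1. Choose $\beta>0$ with $2\beta<\min_v\rho_v$ and $6n\beta\le\varepsilon$, and set

$$\delta=\frac{\varepsilon\beta}6,\qquad\rho'_v=\rho_v-\beta-4\delta>0,\qquad r=\sum_v\rho'_v,\qquad b^*=1-\beta-\delta .$$

At node $v$, one long route will carry a load of about $\rho'_v$, and cross traffic a load of about $\beta$.

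On $[0,b^*]$ let $G(b)=\mu(g^{-1}(b+\beta))$. This function is smooth, positive and strictly increasing. Let $\chi$ be a smooth function that vanishes on $[0,b^*-\delta]$, has positive derivative on $(b^*-\delta,b^*]$, and satisfies $b^*\chi(b^*)=2$. Put

$$G_q=(1-q)G+q\chi\quad(0\le q\le1),\qquad C_0=\max\Big\{2,\ \frac2{G(0)},\ nG(b^*),\ n\chi(b^*)\Big\}.$$

Divide the circle $\mathbb R/\mathbb Z$ into consecutive closed arcs $A_v$ of lengths $|A_v|=\rho'_v/r$, with $0$ as an endpoint. Fix $\eta>0$ such that

$$2\eta<\min_v|A_v|,\qquad6r\eta\le\delta,\qquad18nC_0^2\eta\le\varepsilon.\tag{7}$$

Choose smooth $1$-periodic functions $w_v:\mathbb R\to[\eta,1]$ such that $w_v=1$ on $A_v$, $w_v<1$ outside $A_v$, and $w_v=\eta$ at distance at least $\eta$ from $A_v$. Then

$$\Big|\,r\int_0^1w_v-\rho'_v\Big|\le\frac\delta2.\tag{8}$$

Traffic that advances from position $\theta$ to $\theta+d\theta$ along the long route will require work $w_v(\theta)\,d\theta$ at node $v$.

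Two parameters remain: a large integer $\ell$, the length of the route, and a small $h$ with $1/h$ an integer. Below, $C$ and $O(\cdot)$ involve constants that are independent of $\ell$, $h$ and time. The constants in $C_\ell$ and $O_\ell(\cdot)$ may also depend on $\ell$.

For $s\in\mathbb R$ and $q\in[0,1]$, define $J=J(s,q)\in[0,b^*)$ by

$$J\,\hat T=q,\qquad\text{where }\ \hat T=\sum_vw_v(s)\,G_q(Jw_v(s)).\tag{9}$$

The product $J\hat T$ is non-decreasing in $J$, vanishes at $J=0$ and exceeds $q$ at $J=b^*$, so a solution exists. At any solution, $\hat T\ge\max\{(1-q)G(0),q\}$, and hence

$$1/C_0\le\hat T\le C_0.\tag{10}$$

Since $\partial_J(J\hat T)\ge\hat T$, the solution is unique and smooth in $(s,q)$. It is periodic in $s$, so all its derivatives are bounded. Define

$$m_v(s,q)=\frac{G_q(Jw_v(s))}{\hat T},\qquad\Gamma(\theta,s,q)=\sum_vw_v(\theta)\,m_v(s,q).$$

Then

$$\eta\le\Gamma\le1/\eta,\qquad\Gamma(\theta,s,q)=1\quad\text{if }s-\theta\in\mathbb Z.\tag{11}$$

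The variable $s$ will be a clock that shows the position of the platoon, and $q$ will encode its mass. A particle reaches position $\theta$ at the clock time $s(\theta)$ given by

$$\frac{ds}{d\theta}=\Gamma(\theta,s,q).\tag{12}$$

Let $\Pi_q(u)=s(1)-1$ when $s(0)=u$. This is the lag behind the platoon after one period, given an initial lag $u$. The map is increasing in $u$ and continuous in $(u,q)$, and it fixes the integers.

**Lemma 1.** *If $0<q\le1$ and $0<u<1$, then $\Pi_q(u)<u$.*

*Proof:* Sorted in decreasing order, the vector $w(s)$ is $(1,z(s),\eta,\dots,\eta)$, where $z(s)\in[\eta,1]$ is continuous. For fixed $q$, the number $J$ depends only on $z$. With $H(b)=bG_q(b)$, equation (9) reads

$$H(J)+H(Jz)+(n-2)H(J\eta)=q.$$

Differentiating gives

$$\frac{dJ}{dz}=-\frac{JH'(Jz)}{H'(J)+zH'(Jz)+(n-2)\eta H'(J\eta)}\in[-J/z,\,0].$$

So $J$ is non-increasing in $z$ and $Jz$ is non-decreasing. Therefore

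$$\alpha(z)=\frac{G_q(Jz)}{G_q(J)+(n-2)\eta G_q(J\eta)}$$

is non-decreasing. The second largest entry of $m(s,q)$ is $\hat m(z(s))$, where $\hat m=\alpha/(1+z\alpha)$. The function $F(z)=\exp\int_\eta^z\hat m$ is convex, because

$$F''/F=\hat m'+\hat m^2=\alpha'/(1+z\alpha)^2\ge0.$$

The vectors $m(s,q)$ and $w(s)$ are ordered in the same way and have inner product one. The rearrangement inequality, followed by the tangent line inequality for $F$, gives

$$\Gamma(\theta,s,q)\le1+\big(z(\theta)-z(s)\big)\,\hat m(z(s))\le\frac{F(z(\theta))}{F(z(s))}.\tag{13}$$

Since $J>0$ and $G_q(J)>0$, we have $G_q(b)<G_q(J)$ for $b<J$. Thus, if $\theta$ and $s$ lie in the interiors of different arcs, then $w(\theta)$ and $m(s,q)$ have unique largest entries, at different nodes. In that case the first inequality in (13) is strict.

Let $\Phi(\theta)=\int_0^\theta F(z(\cdot))$. By (13), $\Phi(s(\theta))-\Phi(\theta)$ is non-increasing along (12). Its values at $\theta=0$ and $\theta=1$ are $\Phi(u)$ and $\Phi(\Pi_q(u))$. Hence $\Pi_q(u)\le u$.

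Suppose equality holds. Then $\theta\mapsto s(\theta)$ induces an orientation-preserving homeomorphism of the circle that never sends an interior point of one arc to an interior point of another. It therefore maps each arc onto itself and fixes the endpoints. Since $0$ is an endpoint, $u=s(0)$ is an integer, a contradiction. ∎

### C. A Growing Platoon on a Continuous Route

For a platoon of mass $P\ge0$, put $q=P/(1+P)$ and

$$\mathcal T(s,P)=(1+P)\,\hat T(s,q)=\sum_vw_v\big[G(Jw_v)+P\chi(Jw_v)\big].$$

The first expression shows that $\mathcal T$ is globally Lipschitz in $P$. For $P>0$, equation (9) is equivalent to

$$\sum_vJw_v\big[G(Jw_v)/P+\chi(Jw_v)\big]=1.$$

So $J$, and with it $\mathcal T$, is strictly increasing in $P$.

The platoon should consist of the mass that entered, at rate $r/\ell$, during the last $\ell$ periods. Accordingly, let $Q(s)=0$ for $s\le0$ and

$$Q(s)=\frac r\ell\int_{\max\{s-\ell,0\}}^s\mathcal T(u,Q(u))\,du,\qquad s\ge0.\tag{14}$$

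This Volterra equation has a unique global solution, which increases strictly on $[0,\ell]$. For $s>\ell$, periodicity gives

$$Q'(s)=\frac r\ell\big[\mathcal T(s,Q(s))-\mathcal T(s,Q(s-\ell))\big].$$

This expression is initially positive and cannot have a first zero. Hence $0\le Q'\le C(1+Q)/\ell$.

Let $P(s)$ be the convolution of $Q$ with a fixed smooth probability density supported in $(0,1)$. Then $P$ is smooth, non-decreasing and zero for $s\le0$. For each fixed $k\ge1$,

$$Q(s-1)\le P(s)\le Q(s),\qquad|P-Q|+|P^{(k)}|\le C(1+P)/\ell.\tag{15}$$

From now on, $q=q(s)=P(s)/(1+P(s))$ is substituted into $J$, $m_v$ and $\Gamma$. All derivatives of these functions are bounded, and $|q'|\le C/\ell$. Define

$$T(s)=\mathcal T(s,P(s)),\qquad b_v=Jw_v=\frac{Pw_v}T,\qquad M_v=Tm_v=G(b_v)+P\chi(b_v).$$

By (10), $T$ is within a factor $C_0$ of $1+P$. Real time is related to the clock by $t=\int_0^sT$, and we regard functions of $s\ge0$ also as functions of $t\ge0$.

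The prescribed node masses are $N_v^*=\mu^{-1}(M_v)$. With $N_0=g^{-1}(\beta)$, they satisfy

$$N_v^*(0)=N_0\le N_v^*,\qquad|\dot N_v^*|\le C,\qquad\beta\le g(N_v^*)-b_v\le\beta+2\delta.\tag{16}$$

The second bound holds because $|dM_v/ds|\le CT$ and $\mu'$ is bounded away from zero on $[N_0,\infty)$. For the third, $M_v\ge G(b_v)$ gives $g(N_v^*)\ge b_v+\beta$. This is an equality unless $b_v>1-\beta-2\delta$, and in that case $g<1$ gives the upper bound.

Call a smooth function $\psi:\mathbb R\to[0,1]$ a *cutoff* if it is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Given a cutoff, the flow per unit of clock time along the continuous route is the solution of

$$\partial_\theta y+\partial_s(\Gamma y)=0\quad(0\le\theta\le\ell),\qquad y(0,s)=\frac r\ell\,\psi(s)\,T(s).\tag{17}$$

The next lemma says that this flow uses a fraction close to $b_v$ of the time of node $v$.

**Lemma 2.** *As $\ell\to\infty$,*

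$$\omega(\ell):=\sup_{\psi,\ v,\ s\ge0}\ \Big|\frac1{T(s)}\int_0^\ell w_v(\theta)\,y(\theta,s)\,d\theta-b_v(s)\Big|\longrightarrow0.$$

*Proof:* The characteristics solve $ds/d\theta=\Gamma(\theta,s)$. Let $U(\theta,s)\le s$ be the value at position $0$ of the characteristic through $(\theta,s)$. Then

$$y(\theta,s)=y(0,U)\,\partial_sU,\qquad\partial_\theta U=-\Gamma\,\partial_sU.\tag{18}$$

By (11), the lines $s-\theta\in\mathbb Z$ are characteristics. They cannot be crossed, so $|U-(s-\theta)|\le1$.

Fix $s\ge0$. Let $\theta(u)$ be the position, at clock time $s$, of the characteristic with entry time $u$. By (18),

$$\int_0^\ell w_vy\,d\theta=\int_{U(\ell,s)}^s\frac{w_v(\theta(u))}{\Gamma(\theta(u),s)}\,y(0,u)\,du.\tag{19}$$

For $u\le s$ we have $0\le y(0,u)\le CT(s)/\ell$. Comparing with (14), and using (15) and the Lipschitz property of $\mathcal T$, we obtain

$$\int_{U(\ell,s)}^sy(0,u)\,du=P(s)+O(T(s)/\ell).\tag{20}$$

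Fix a small $d>0$. The constants $C$ below do not depend on it. By Lemma 1 and compactness, there is a $\gamma_d>0$ such that

$$\Pi_q(D)\le D-2\gamma_d\qquad\text{for }d\le D\le1-d,\quad\frac d{1+d}\le q\le1.$$

Put $L_d=\lceil1/\gamma_d\rceil$. Call an entry time $u$ *good* if

$$P(u)\ge d,\qquad u-\lfloor u\rfloor\le1-d,\qquad u\le s-L_d-1.$$

By (14) and (15), $P(u)\ge\min\{u-1,\ell\}/(C\ell)$, so the first condition fails only if $u\le Cd\ell+1$. Hence the times in $[\max\{-1,s-\ell-1\},s]$ that are not good have measure at most $C(d\ell+L_d)$. They contribute at most $C(d+L_d/\ell)\,T(s)$ to (19) and to (20).

Now let $u$ be good, with characteristic $s_u(\cdot)$, and put $D_i=s_u(i)-i-\lfloor u\rfloor\in[0,1)$. Between positions $i$ and $i+1$, the value of $q$ changes by at most $C/\ell$. Gronwall's inequality gives

$$D_{i+1}\le\Pi_{q_i}(D_i)+C/\ell,\qquad q_i=q(s_u(i))\ge d/(1+d).$$

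Take $\ell$ so large that $C/\ell\le\gamma_d$. By monotonicity of $\Pi_{q_i}$ and induction, $D_i\le1-d$ and

$$D_{i+1}\le\max\{D_i,d\}-\gamma_d.$$

So $D_i\le d$ for $i\ge L_d$. Since $\theta(u)\ge L_d$, a second application of Gronwall's inequality shows that $s-\theta(u)$ is within $Cd$ of an integer. By (11), the fraction in (19) is then $w_v(s)+O(d)$.

Thus (19) equals $P(s)w_v(s)+O\big((d+L_d/\ell)\,T(s)\big)$. It follows that $\limsup_\ell\omega(\ell)\le Cd$, and $d$ is arbitrary. ∎

### D. Finite Routes

**Definition 1.** An *$h$-route* is a sequence of nodes $v_1,\dots,v_K$, with capacities $c_k\in[1/h,C/h]$ and positions $0=\theta_0\le\dots\le\theta_K\le\ell$, such that $\theta_k-\theta_{k-1}\le Ch$, $\ell-\theta_K\le Ch$, and

$$e_{v,k}:=\sum_{i\le k:\ v_i=v}\frac1{c_i}-\int_0^{\theta_k}w_v\qquad\text{satisfies}\qquad|e_{v,k}|\le Ch$$

for all $v$ and $k$. These conditions imply $K\le C\ell/h$.

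With the node masses prescribed, the masses $\xi_k$ on an $h$-route with constant inflow obey the linear system

$$\dot\xi_k=j_{k-1}-j_k,\qquad j_k=\frac{c_k\xi_k}{M_{v_k}},\qquad j_0=\frac r\ell,\qquad\xi(0)=0.\tag{21}$$

Let $X_v=\sum_{k:v_k=v}\xi_k$.

**Lemma 3.** *For every $\ell$, all sufficiently small $h$, and all $v$ and $t\ge0$,*

$$\Big|\frac{X_v}{M_v}-b_v\Big|+h\,|\dot X_v|\le C\omega(\ell)+C_\ell h.$$

*Proof:* Put $y_k=Tj_k$ for $s\ge0$ and $y_k=0$ for $s<0$. With a prime denoting $d/ds$, system (21) becomes

$$\frac{(m_{v_k}y_k)'}{c_k}=y_{k-1}-y_k.\tag{22}$$

Fix cutoffs $\psi^-$ and $\psi^+$ below and above the indicator of $[0,\infty)$. Let $y_k^\pm$ solve (22) with $y_0^\pm=(r/\ell)\psi^\pm T$ and vanish for $s\le-1$. The system is positive, so $y_k^-\le y_k\le y_k^+$.

Fix one sign, and let $y$ solve (17) with the corresponding cutoff. The derivatives of $U$ are bounded on $[0,\ell]\times\mathbb R$, we have $U\le s$, and $P$ is non-decreasing. By (18), $y$ and its derivatives of any fixed order are therefore $O_\ell(T(s))$.

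Put $Z_v=\partial_s(m_vy)$, so that $\partial_\theta y=-\sum_vw_vZ_v$, and define

$$\hat y_k(s)=y(\theta_k,s)-\sum_ve_{v,k}Z_v(\theta_k,s).$$

Then $\hat y_0=y_0^\pm$, and

$$\begin{aligned}\hat y_{k-1}-\hat y_k&=\sum_v\Big(\int_{\theta_{k-1}}^{\theta_k}w_v+e_{v,k}-e_{v,k-1}\Big)Z_v(\theta_k,s)+O_\ell(h^2T)\\&=\frac{Z_{v_k}(\theta_k,s)}{c_k}+O_\ell(h^2T)=\frac{(m_{v_k}\hat y_k)'}{c_k}+O_\ell(h^2T).\end{aligned}$$

The error $E_k=y_k^\pm-\hat y_k$ vanishes for $s\le-1$ and satisfies

$$\frac{m_{v_k}}{c_k}E_k'+\Big(1+\frac{m_{v_k}'}{c_k}\Big)E_k=E_{k-1}+O_\ell(h^2T).$$

Here $m_{v_k}>0$ and $|m_{v_k}'|/c_k\le Ch$. The comparison principle for scalar equations gives

$$\sup_{(-\infty,s]}|E_k|\le\frac1{1-Ch}\Big(\sup_{(-\infty,s]}|E_{k-1}|+C_\ell h^2T(s)\Big).$$

Iterating at most $C\ell/h$ times yields

$$|y_k^\pm(s)-y(\theta_k,s)|\le C_\ell h\,T(s).\tag{23}$$

By (23), summation by parts with $|e_{v,k}|\le Ch$, and Lemma 2,

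$$\Big|\frac1T\sum_{k:v_k=v}\frac{y_k^\pm}{c_k}-b_v\Big|\le\omega(\ell)+C_\ell h.\tag{24}$$

The quantity $X_v/M_v=T^{-1}\sum_{k:v_k=v}y_k/c_k$ lies between the two sums, which proves the bound on the first term. For the second term,

$$h|\dot X_v|\le\frac hT\sum_{k=1}^K|y_{k-1}^--y_k^-|+\frac{2h}T\sum_{k=0}^K(y_k^+-y_k^-).$$

The first part is $O_\ell(h)$ by (23). The second is at most $C\omega(\ell)+C_\ell h$ by (24), since $h\le C/c_k$ for $k\ge1$ and the term $k=0$ is $O(h)$. ∎

### E. Closing the Loop

*Proof of Theorem 1:*

*Step 1: the network.* Take a closed walk in $\mathcal G_0$ with $p$ steps that enters each node $v$ some number $p_v\ge1$ of times. The long route repeats this walk $\ell/h$ times, using a new copy of the edge at every step. Let $v_k$ be the head of its $k$th link. In the $i$th repetition, a link with head $v$ has the capacity given by

$$\frac1{c_k}=\frac1{p_v}\int_{(i-1)h}^{ih}w_v.$$

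With $\theta_k=kh/p$, this is an $h$-route. Its inflow is the constant $r/\ell$. For each node $v$, we also add one *cross link* that enters $v$, has capacity $1/h$, and sends its outflow out of the network. The graph plays no further role in the proof.

*Step 2: starting from zero.* Let $\Delta$ solve $\Delta'=g(N_0-\Delta)-\beta$ with $\Delta(0)=N_0$. By concavity of $g$, we have $0<\Delta(\tau)\le N_0e^{-g'(N_0)\tau}$. Put

$$\tilde N_v(t)=N_v^*(t)-\Delta(t/h).$$

By (16), $\tilde N_v\ge0$ and $\tilde N_v(0)=0$. Let $\tilde\xi$ solve (21) with $\mu(\tilde N_v)$ in place of $M_v$, and let $\tilde X_v$ be its node sums.

The difference $\tilde\xi-\xi$ solves a linear compartmental system, which is non-expansive in $\ell_1$ and has rates $O(1/h)$. Since $\|\xi(t)\|\le Ct$ and $1/\mu$ is Lipschitz, the forcing term has norm at most $C(t/h)\Delta(t/h)$. This function is bounded by $C$, and its integral over $t\ge0$ is at most $Ch$. Consequently, for all $t\ge0$,

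$$\|\tilde\xi-\xi\|\le Ch,\qquad\|\dot{\tilde\xi}-\dot\xi\|\le C,\qquad\Big|\frac{\tilde X_v}{\mu(\tilde N_v)}-\frac{X_v}{M_v}\Big|\le Ch.\tag{25}$$

*Step 3: the inflow.* Assign to the cross link of $v$ the mass $x_v^\circ=\tilde N_v-\tilde X_v$ and the smooth inflow $\nu_v(t)/h$, where

$$\nu_v=h\,\dot x_v^\circ+\frac{x_v^\circ}{\mu(\tilde N_v)}.\tag{26}$$

Writing $\Delta$ for $\Delta(t/h)$, we have

$$\nu_v=\big[g(N_v^*-\Delta)-g(N_0-\Delta)+g(N_0)\big]+h\dot N_v^*-h\dot{\tilde X}_v-\frac{\tilde X_v}{\mu(\tilde N_v)}.$$

Since $g$ is Lipschitz and $|N_v^*-N_0|\le Ct$, the bracket differs from $g(N_v^*)$ by at most

$$C\min\{\Delta(t/h),t\}\le C\sqrt{t\,\Delta(t/h)}\le C\sqrt h.$$

Lemma 3, (16) and (25) now give

$$\big|\nu_v-\big(g(N_v^*)-b_v\big)\big|\le C\omega(\ell)+C_\ell\sqrt h.$$

Choose first $\ell$ large and then $h$ small, so that the right-hand side is at most $\delta$. By (16),

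$$\beta-\delta\le\nu_v(t)\le\beta+3\delta\qquad\text{for all }t\ge0.\tag{27}$$

Since $\nu_v>0$ and $x_v^\circ(0)=0$, equation (26) implies $x_v^\circ\ge0$. So $(\tilde\xi,x^\circ)$ is non-negative and starts at zero, and its total mass at node $v$ is exactly $\tilde N_v$. It is therefore the solution of the nonlinear system (1)–(2).

*Step 4: the nominal inflow.* The long route puts load $r\int_0^1w_v+O(h)$ on node $v$. By (8), this is within $\delta$ of $\rho'_v$ for small $h$. Give the cross link of $v$ the nominal inflow $\bar\nu_v/h$ that makes the total load equal to $\rho_v$. Then

$$\beta+3\delta\le\bar\nu_v\le\beta+5\delta.$$

By (27), $0\le\bar\nu_v-\nu_v(t)\le6\delta=\varepsilon\beta\le\varepsilon\bar\nu_v$. This proves (5).

*Step 5: divergence.* Let $\mathcal S$ be the set of clock times within $\eta$ of an endpoint of an arc. It has measure $2n\eta$ per period. The sum $\sum_vb_v\le\sum_vw_v$ is at most $1+n\eta$ outside $\mathcal S$, and at most $2+n\eta$ on $\mathcal S$.

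By (15), we may assume that $\ell$ was chosen so large that $1+P$ at most doubles in one period. By (10), the real time spent in $\mathcal S$ during a period is then at most $8nC_0^2\eta$ times the duration of the preceding period. Using $\tilde N_v\le N_v^*$, (16) and (7), we get

$$\limsup_{t\to\infty}\frac1t\int_0^t\sum_vg(\tilde N_v)\le1+n(\beta+2\delta)+\frac\varepsilon2.$$

Also, $\sum_v\rho_v(\lambda(t))\ge\sum_v\rho_v-6n\delta$. Since $n(\beta+8\delta)\le3n\beta\le\varepsilon/2$, integrating (3) gives (6). ∎

**Remark 2.** By Proposition 1, the network must depend on $\varepsilon$. The construction uses many parallel links, and we make no claim about the smallest possible size.

## IV. Multi-Commodity Flows

The long route in Theorem 1 has unequal capacities and visits each node many times. For multi-commodity flows, instability requires neither feature.

A *ring road with $n$ lanes* has nodes $\mathbb Z/L\mathbb Z$, with $L\ge2$, and $n$ parallel links of unit capacity from each node $i$ to $i+1$. These links form *segment* $i$. Each of finitely many commodities enters on the first link of a fixed path, which repeats no node, and leaves after its last link.

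The commodities are perfectly mixed, as in [1, Section V-B]. If link $e$ holds mass $x_e^p$ of commodity $p$ and total mass $x_e$, the outflow of commodity $p$ is $g(x_e)x_e^p/x_e$. The load of a link is the sum of the inflows of the commodities that use it.

Regarding links as nodes, and commodity–link pairs as links, turns this model into (1)–(2). So Proposition 1 applies, and positive constant inflows with link loads below one give bounded solutions.

**Theorem 2.** *Let $n\ge2$, and let $g$ satisfy Assumption 2.*

1. *Let $\rho<1/n$. On any ring road with $n$ lanes, if every link has load at most $\rho$ at all times, then all solutions are bounded.*
2. *Let $1/n<\rho<1$ and $0<\varepsilon<1$. There exist a ring road with $n$ lanes, a set of commodities, a constant inflow $\bar\lambda$ that puts load $\rho$ on every link, and a smooth inflow satisfying (5), such that the solution with $x(0)=0$ has $\liminf_{t\to\infty}\|x(t)\|/t>0$.*

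*Proof:* For the first part, we trace busy periods backwards around the ring, in the spirit of [15], [16]. Let $S_i$ be the mass on segment $i$. Let $W_i$ be the mass that is on segment $i$ or will reach it later along its path. Since $g$ is subadditive,

$$\dot W_i\le n\rho-g(S_i),\qquad S_i\le W_i\le W_{i-1}+S_i,\qquad\dot S_i\le2n.$$

Choose $S^*\ge\|x(0)\|$ with $\alpha:=g(S^*)-n\rho>0$. Fix a time horizon, and let $(i,t_0)$ maximize $W_i(t)$ over all segments and all times up to the horizon. Recursively, let $t_{j+1}$ be the last time in $[0,t_j]$ at which $S_{i-j}\le S^*$. Then

$$W_{i-j}(t_j)\le W_{i-j-1}(t_{j+1})+S^*-\alpha(t_j-t_{j+1}).$$

Summing over $0\le j<L$ and using maximality gives $t_0-t_L\le LS^*/\alpha$. Every segment thus had mass at most $S^*$ at some time within $LS^*/\alpha$ before $t_0$. Hence

$$W_i(t_0)\le\|x(t_0)\|\le LS^*(1+2nL/\alpha).$$

This bound does not depend on the horizon, which proves the first part.

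For the second part, let $\mathcal V$ be the set of lanes, put $\rho_v=\rho$, and reduce $\varepsilon$ if necessary so that $\varepsilon<n\rho-1$. We first build an $h$-route with equal capacities.

For each $v$, mark the points $\theta\in(0,\ell]$ at which $\int_0^\theta w_v$ is a multiple of $h$. List all marks as $\theta_1\le\dots\le\theta_K$, breaking ties arbitrarily. Let $v_k$ be the lane of the $k$th mark, and put $c_k=1/h$. Then $|e_{v,k}|\le h$ and all gaps are at most $h/\eta$, so this is an $h$-route. Steps 2–5 of the proof of Theorem 1 apply to it, since they do not require consecutive nodes to differ. They give masses $\tilde\xi_k$ and $x_v^\circ$ whose sum grows linearly.

Now take $L=K+1$, give all links capacity $1/h$, and write $(v,i)$ for lane $v$ of segment $i$. Introduce two kinds of commodities:

- For each $p\in\mathbb Z/L\mathbb Z$, one commodity has inflow $r/\ell$ and follows the path $(v_1,p+1),\dots,(v_K,p+K)$. Assign it mass $\tilde\xi_k(t)$ on its $k$th link.
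- For each link $(v,i)$, one commodity has inflow $\nu_v(t)/h$ and uses only that link. Assign it mass $x_v^\circ(t)$.

For every $k$ with $v_k=v$, link $(v,i)$ is the $k$th link of exactly one commodity of the first kind. Its total mass is therefore $\tilde N_v(t)$, and its nominal load is $\rho$. So the assigned masses solve the multi-commodity dynamics. Rescaling time makes all capacities equal to one without changing the loads. ∎

**Example 1.** There is a ring road with 100 lanes on which every link has a nominal load of 2%, and on which all solutions are bounded under the nominal inflow. Withholding at most 0.1% of each inflow, at suitable times, makes the initially empty road diverge.

## V. Restoring Stability with a Rate Limit

In (2), a unit of mass leaves link $i$ at rate $c_i/\mu(N_v)$. When $\mu(N_v)$ falls quickly, late arrivals catch up with early ones. We prevent this by limiting the rate at which the denominator may decrease. Fix any $\gamma>0$, and replace (2) by

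$$f_i=\frac{c_ix_i}{Y_v(t)},\quad i\in\mathcal E_v,\qquad Y_v(t)^2=\max_{0\le s\le t}\big\{\mu(N_v(s))^2-\gamma(t-s)\big\}.\tag{28}$$

In this section, $s$ denotes ordinary time.

Each node stores one number, $Y_v^2$, which decays at rate $\gamma$ but is never allowed below $\mu(N_v)^2$. The node needs no information on the routing, the inflows or the other nodes. Since $Y_v\ge\mu(N_v)$, it uses no more service than under (2), and every equilibrium of (1)–(2) remains a constant solution. Moreover, $Y_v\ge\mu(0)>0$ is a locally Lipschitz functional of the past trajectory, and $f_i\le c_i$. So solutions exist for all time and are unique.

Other stabilization methods include regulators tuned to the flow rates [17] and back-pressure rules that observe downstream queues [18]. The controller (28) uses neither kind of information.

**Theorem 3.** *Consider any network satisfying Assumptions 1 and 2, with the controller (28). Let $\bar\lambda\ge0$ be a constant vector with $\rho_v(\bar\lambda)<1$ for all $v$. Suppose that, for some $\sigma\ge0$,*

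$$\int_s^t\lambda_i\le\bar\lambda_i(t-s)+\sigma\qquad\text{for all }i\text{ and all }0\le s\le t.\tag{29}$$

*Then*

$$\sup_{t\ge0}\|x(t)\|\le C(1+\sigma+\|x(0)\|),\qquad\limsup_{t\to\infty}\|x(t)\|\le C(1+\sigma),$$

*where $C$ depends only on the network, $g$, $\gamma$ and $\bar\lambda$. If in addition $\lambda(t)\to0$, then $x(t)\to0$.*

*Proof:* Choose $\zeta>0$ so that all loads of $\bar\lambda+\zeta\mathbf 1$ are at most some $\hat\rho<1$. Put $\hat a=(I-R^T)^{-1}(\bar\lambda+\zeta\mathbf 1)$. For $i\in\mathcal E_v$ let $z_i=x_i-\hat a_iY_v/c_i$, and let $D(t)$ be the diagonal matrix with entries $c_i/Y_v(t)$. Then

$$\dot z=-(I-R^T)Dz+u,\qquad u_i=\lambda_i-\bar\lambda_i-\zeta-\frac{\hat a_i}{c_i}\dot Y_v.$$

By (28), $Y_v(s)-Y_v(t)\le\sqrt{\gamma(t-s)}$ for $s\le t$. Hence

$$\int_s^tu_i\le\sigma-\zeta(t-s)+\frac{\hat a_i}{c_i}\sqrt{\gamma(t-s)}\le\sigma+C=:\sigma'.\tag{30}$$

Fix a link $i$ and a time $t$. On $[0,t]$, let $p$ solve the adjoint equation $\dot p=D(I-R)p$, with $p(t)$ equal to the $i$th unit vector. Then $p\ge0$ and

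$$z_i(t)=p(0)^Tz(0)+\int_0^tp^Tu.\tag{31}$$

The total variation of $p$ has a bound that does not depend on $D$ or $t$. Indeed, $e=(I-R)p$ satisfies $\dot p=De$ and $\dot e=(I-R)De$. So $\frac d{ds}|e|\ge(I-R)D|e|$ almost everywhere. Multiplying by the non-negative row vector $\mathbf 1^T(I-R)^{-1}$ and integrating gives

$$\int_0^t\|\dot p\|=\int_0^t\mathbf 1^TD|e|\le\mathbf 1^T(I-R)^{-1}|e(t)|\le C.$$

Let $B_j(s)=\max_{0\le s'\le s}\int_{s'}^su_j$. Then $B_j(0)=0$ and $\dot B_j\ge u_j$ almost everywhere, and (30) gives $0\le B_j\le\sigma'$. Integrating by parts,

$$\int_0^tp^Tu\le\int_0^tp^T\dot B=B_i(t)-\int_0^t\dot p^TB\le C\sigma'.$$

Furthermore, $p(0)^Tz(0)\le p(0)^Tx(0)=x_i^0(t)$, where $x^0$ solves $\dot x^0=-(I-R^T)Dx^0$ with $x^0(0)=x(0)$. Summing (31) over $i\in\mathcal E_v$ yields

$$N_v(t)\le\hat\rho\,Y_v(t)+\|x^0(t)\|+C\sigma'.\tag{32}$$

Choose $\vartheta>1$ with $\vartheta\hat\rho<1$. Since $\mu(N)\le\vartheta N+C$, we have

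$$Y_v(t)\le\vartheta\max_{s\le t}N_v(s)+C.$$

Together with $\|x^0(t)\|\le\|x(0)\|$, inequality (32) gives the first bound.

It follows that the diagonal entries of $D$ are bounded away from zero. The derivative of $\mathbf 1^T(I-R^T)^{-1}x^0$ is $-\mathbf 1^TDx^0$, so the linear system for $x^0$ is uniformly exponentially stable. This proves the last assertion, because $\dot x=-(I-R^T)Dx+\lambda$.

Finally, since $N_v$ is bounded, the maximum in (28) is attained within a bounded distance of $t$. Therefore $\limsup Y_v\le\vartheta\limsup N_v+C$. Letting $t\to\infty$ in (32) gives the second bound. ∎

**Remark 3.** The inflows of Theorems 1 and 2(2) satisfy (29) with $\sigma=0$, so (28) removes those instabilities. The load condition in Theorem 3 cannot be relaxed beyond its boundary. If $\rho_v(\bar\lambda)>1$ for some $v$, the remaining work for that node diverges under the constant inflow $\bar\lambda$, whatever the controller.

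## VI. Conclusions

For proportional allocation over any strongly connected graph, the total-load threshold of [1] is exact among conditions that involve only the node loads. This remains true when the inflows are confined to an arbitrarily narrow band below a constant. In particular, a criterion based on the loads alone cannot be improved by splitting a strongly connected network into parts. On ring roads with $n$ lanes, the worst-case critical link load is $1/n$. A local rate limit recovers the node-by-node condition for inflows with a constant upper envelope and bounded bursts.

Several questions remain. We have not treated the boundary cases $\sum_v\rho_v=1$ and $\rho=1/n$, nor determined how fast the margin in Proposition 1 can shrink with the size of the network. Theorem 3 also leaves open which local controllers tolerate inflows that move through the whole capacity region without a common dominating vector inside it.
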